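# Sharp convergence conditions for momentum SGD with adaptive damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study momentum SGD and Nesterov accelerated SGD on smooth convex problems that have a minimizer. The learning rates $\alpha_k$ are small, vanishing and non-summable, and the momentum factor is $1-\mu_k\alpha_k$. The damping $\mu_k$ lies between two distinct positive constants and may depend on the past. For nonincreasing learning rates, the expected objective converges to its minimum for all such problems and damping rules if and only if $\alpha_n\sum_{k\le n}\alpha_k$ is bounded. The corresponding condition for almost sure convergence of the iterates is $\sum\alpha_k^{3/2}<\infty$. For the same learning rates we determine the worst-case error of the last iterate and of the time average up to constants. Its best possible order is $n^{-1/3}$, whereas the time average attains $n^{-1/2}$ when the damping is fixed in advance. The lower bounds use an average of three convex functions on the plane, with the damping switched by the gradient restart test. On one explicit problem of this kind, the objective tends to infinity almost surely whenever $\alpha_k=\alpha_1k^{-a}$ with $0<a<1/2$.

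## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and $L$-smooth and attains its minimum $f^*$ at a point $x^*$. The main example is a finite sum $f=\frac1S\sum_{i=1}^Sf_i$ with one term sampled uniformly at each step. We write the momentum methods of Polyak [9] and Nesterov [6] in the format used by Xiao and Yang [16]:
$$x_k=x_{k-1}+\alpha_kv_k,\qquad v_k=(1-\mu_k\alpha_k)v_{k-1}-\alpha_kG_k,\qquad G_k=\nabla f(y_{k-1})-\xi_k. \tag{1.1}$$
Here $x_0$ is deterministic and $v_0=0$. The two methods are

- momentum SGD (mSGD): $y_{k-1}=x_{k-1}$;
- Nesterov accelerated SGD (NaSGD): $y_{k-1}=x_{k-1}+(1-\mu_k\alpha_k)\alpha_kv_{k-1}$.

Every result below holds for both. The noise is adapted to a filtration $(\mathcal F_k)$ and satisfies
$$\mathbb E[\xi_k|\mathcal F_{k-1}]=0,\qquad \mathbb E[\|\xi_k\|^2|\mathcal F_{k-1}]\le M+V\|\nabla f(x_{k-1})\|^2. \tag{1.2}$$
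Fix $0<\mu_-<\mu_+$. We call the damping *adaptive* if
$$\mu_k\text{ is }\mathcal F_{k-1}\text{-measurable and }\mu_-\le\mu_k\le\mu_+, \tag{1.3}$$
and *prescribed* if it is moreover deterministic. The learning rates are deterministic, with
$$0<\alpha_k\le\alpha_*,\qquad \alpha_k\to0,\qquad t_n:=\sum_{k=1}^n\alpha_k\to\infty. \tag{1.4}$$
The constant $\alpha_*\le\min\{1/4,1/(2\mu_+)\}$ is sufficiently small in terms of $L,M,V,\mu_\pm$. Conditions (1.2)–(1.4) are assumed throughout. We also write
$$q_n=\sum_{k=1}^n\alpha_k^2,\qquad \bar x_n=\frac1{t_n}\sum_{k=1}^n\alpha_kx_{k-1}.$$

For SGD without momentum, Xiao and Yang [16, Theorems 2 and 7] obtain $\mathbb Ef(x_n)\to f^*$ when $\alpha_nq_n\to0$. They also obtain the bound $\mathbb Ef(\bar x_n)-f^*\le C(1+q_n)/t_n$, which tends to zero under (1.4) alone. Their results on function values for mSGD and NaSGD [16, Theorems 4 and 5] use an additional hypothesis:
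$$(f(x)-f^*)^2\le K_0\|\nabla f(x)\|^2\quad\text{wherever }\|\nabla f(x)\|\text{ is small}. \tag{1.5}$$
Their Lyapunov inequality uses the damping only through its two bounds, so it remains valid under (1.3). We determine what these two bounds guarantee when (1.5) is dropped.

Much is known about momentum parameters that are chosen in advance. Gitman et al. [3] proved convergence for a general family of momentum methods with bounded gradients. Sebbouh, Gower and Defazio [13] obtained almost sure rates and convergence of the iterates for the stochastic heavy ball method on convex problems.

A standard feedback rule is the restart test of O'Donoghue and Candès [7]. Wang et al. [15] observed numerically that, under noise, adaptive restarts occur so often that the momentum is nearly lost. Sun et al. [14] state an $O(n^{-1/2})$ convex rate for a particular adaptive rule, with bounded stochastic gradients and a momentum factor bounded away from one. Karoni et al. [5] study adaptive damping for neural network training. On the negative side, Reddi, Kale and Kumar [10] showed that skewed gradients make Adam fail through its adaptive learning rates; see also Heilman and Mohanty [4]. We know of no published sharp rate or exact learning rate condition for (1.1)–(1.3).

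Our lower bounds use the gradient test of [7] in a mild form:
$$\mu_1=\mu_-,\qquad \mu_{k+1}=\begin{cases}\mu_+&\text{if }\langle G_k,x_k-x_{k-1}\rangle>0,\\ \mu_-&\text{otherwise.}\end{cases} \tag{1.6}$$
The momentum is never discarded. The two possible momentum factors differ only by $(\mu_+-\mu_-)\alpha_k$, which tends to zero.

To state the results, divide the indices into blocks of about unit total learning rate, and set
$$I_j=\{k\ge1:\ j-1<t_k\le j\},\qquad e_j=\Big(\sum_{k\in I_j}\alpha_k^2\Big)^{1/2},\qquad s_n=\sum_{j=1}^{\lceil t_n\rceil}e_j .$$
For nonincreasing learning rates, $1+s_n$ is comparable to $1+\sum_{k\le n}\alpha_k^{3/2}$. Our contributions are the following.

- *The exact rate.* For nonincreasing learning rates and $t_n\ge1$, the worst-case expected error of both $x_n$ and $\bar x_n$ has order $(1+s_n^2)/t_n$ (Theorems 1 and 3). The best choice of learning rates gives $n^{-1/3}$.

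- *The exact convergence conditions.* We have $\mathbb Ef(\bar x_n)\to f^*$ for all problems and all adaptive dampings if and only if $\limsup s_n^2/t_n<\infty$. For nonincreasing learning rates this means $\sup\alpha_nt_n<\infty$, and the criterion also applies to $x_n$. Almost sure convergence of the iterates is guaranteed if and only if $s_n$ is bounded (Theorems 1, 2 and 4).

- *An explicit divergent example.* There is one problem with $d=2$ and $S=3$ on which (1.6), started at a minimizer, gives $f(x_n)\to\infty$ and $f(\bar x_n)\to\infty$ almost surely for all $\alpha_k=\alpha_1k^{-a}$ with $0<a<1/2$ (Theorem 5). On the same problem, the time average converges in expected value for every prescribed damping.

The mechanism is that of a Brownian ratchet [11]. The noise keeps the velocity at size $\sqrt{\alpha_k}$, and a damping that depends on the direction of motion converts part of this velocity into drift. The skewed noise that we use is of the kind used in [10]. The upper bound has the same form as the bound of Schmidt, Le Roux and Bach [12] for gradient descent with errors of size $e_j$.

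Section 2 proves the convergence results, Section 3 proves the lower bounds, and Section 4 concludes. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $L,M,V,\mu_\pm$ and $\|x_0-x^*\|$. The same applies to the constants in $O(\cdot)$.

## 2 Convergence of mSGD and NaSGD with adaptive damping

In this section we normalize $x^*=0$ and $f^*=0$, and write
$$g_k=\nabla f(x_k),\qquad \bar H_k=\|g_k\|^2+\|v_k\|^2,\qquad F_n=\sum_{k=1}^n\alpha_kf(x_{k-1}).$$
Convexity gives $f(\bar x_n)\le F_n/t_n$. The block lengths $\tau_j=\sum_{k\in I_j}\alpha_k$ lie in $[1/2,2]$. Hence $e_j\le\sqrt{2\alpha_*}\le1$ and $e_j\to0$, so
$$q_n\le\sqrt{2\alpha_*}\,s_n,\qquad s_n\le1+t_n,\qquad s_n=o(t_n),\qquad q_n=o(s_n)\ \text{ if }s_n\to\infty. \tag{2.1}$$

### 2.1 Preliminary lemmas

**Lemma 1.** *Let $S_n=\sum_{k\le n}\alpha_k^{3/2}$. Then $S_n\le\sqrt2\,s_n$. If $\{\alpha_k\}$ is nonincreasing, then*
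$$s_n\le1+3S_n,\qquad \sum_{k\le n}t_k\alpha_k^2\le2s_n^2,\qquad \frac1{t_n}\sum_{k\le n}\alpha_ks_{k-1}\ge cs_n-C,$$
*and $\limsup s_n^2/t_n<\infty$ is equivalent to $\sup\alpha_nt_n<\infty$.*

*Proof.* The bound $S_n\le\sqrt2s_n$ is the Cauchy–Schwarz inequality on each block. Now let $\{\alpha_k\}$ be nonincreasing. If $j\ge2$ and $\alpha$ is the first learning rate in $I_j$, then $e_j\le\sqrt{2\alpha}\le3\sum_{k\in I_{j-1}}\alpha_k^{3/2}$. Thus $s_n\le1+3S_n$.

Next, $t_k\sqrt{\alpha_k}\le S_k$. This gives $\sum_{k\le n}t_k\alpha_k^2\le S_n^2\le 2s_n^2$ and $\alpha_nt_n\le2s_n^2/t_n$. Conversely, if $\alpha_kt_k\le A$ for all $k$, then $S_n\le\sqrt A\sum_{k\le n}\alpha_k/\sqrt{t_k}\le2\sqrt{At_n}$.

Finally, $S_k/t_k$ is nonincreasing, so $\sqrt2s_{k-1}\ge t_kS_n/t_n-1$ for $k\le n$. The remaining inequality follows from $\sum_{k\le n}\alpha_kt_k\ge t_n^2/2$. ∎

The next lemma is the Lyapunov inequality of [16]. We include its proof to confirm that (1.3) suffices.

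**Lemma 2.** *There is $\zeta>0$ such that $H_k=f(x_k)+\frac12\|v_k\|^2+\zeta\langle v_k,g_k\rangle$ satisfies $\frac12f(x_k)\le H_k\le2f(x_k)+\|v_k\|^2$ and*
$$\mathbb EH_k\le\mathbb EH_{k-1}-c\alpha_k\mathbb E\bar H_{k-1}+C\alpha_k^2. \tag{2.2}$$
*In particular, $\sum_{k\le n}\alpha_k\mathbb E(\bar H_{k-1}+\|v_k\|^2)\le C(1+q_n)$.*

*Proof.* Since $\|g_k\|^2\le2Lf(x_k)$, the bounds on $H_k$ hold for $\zeta\le\min\{1,1/(2L)\}$. Write $v=v_{k-1}$, $g=g_{k-1}$ and $\mathbb E'=\mathbb E[\cdot|\mathcal F_{k-1}]$. As $\|\nabla f(y_{k-1})-g\|\le L\alpha_k\|v\|$, we have
$$\mathbb E'v_k=v-\alpha_k(\mu_kv+g)+O(\alpha_k^2\|v\|),\qquad \mathbb E'\|v_k-v\|^2\le C\alpha_k^2(1+\bar H_{k-1}).$$
By smoothness, the following inequalities hold up to errors $C\alpha_k^2(1+\bar H_{k-1})$, with $C$ independent of $x_0$:
$$\begin{aligned}
\mathbb E'f(x_k)&\le f(x_{k-1})+\alpha_k\langle g,v\rangle,\\
\tfrac12\mathbb E'\|v_k\|^2&\le\tfrac12\|v\|^2-\alpha_k\mu_k\|v\|^2-\alpha_k\langle g,v\rangle,\\
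\mathbb E'\langle v_k,g_k\rangle&\le\langle v,g\rangle+\alpha_k\big(L\|v\|^2-\mu_k\langle v,g\rangle-\|g\|^2\big).
\end{aligned}$$
Use $-\mu_k\langle v,g\rangle\le\frac12\|g\|^2+\frac12\mu_+^2\|v\|^2$ and require $\zeta(L+\mu_+^2/2)\le\mu_-/2$. For small $\alpha_*$ the error $C\alpha_k^2\bar H_{k-1}$ is absorbed, which proves (2.2). Summing (2.2) and using $\mathbb E'\|v_k\|^2\le C(\bar H_{k-1}+\alpha_k^2)$ gives the last assertion. ∎

We will also use that, for every minimizer $z$,
$$\langle\nabla f(y_{k-1}),x_{k-1}-z\rangle\ge f(x_{k-1})-\tfrac L2\|x_{k-1}-y_{k-1}\|^2\ge f(x_{k-1})-C\|v_{k-1}\|^2. \tag{2.3}$$
This follows from convexity between $y_{k-1}$ and $z$ and smoothness between $y_{k-1}$ and $x_{k-1}$.

**Remark 1 (prescribed damping).** For prescribed damping, a standard change of variables [2, 13] gives the same bound as for SGD. Put $\lambda_k=\sum_{i>k}\alpha_i\prod_{k<l\le i}(1-\mu_l\alpha_l)$. This is a convex combination of the numbers $(1-\mu_i\alpha_i)/\mu_i$, so it lies in $[1/(2\mu_+),1/\mu_-]$. The points $z_k=x_k+\lambda_kv_k$ satisfy $z_k=z_{k-1}-\alpha_k(\alpha_k+\lambda_k)G_k$. By (2.3),
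$$\mathbb E\|z_k\|^2\le\mathbb E\|z_{k-1}\|^2-c\alpha_k\mathbb Ef(x_{k-1})+C\alpha_k\mathbb E\bar H_{k-1}+C\alpha_k^2 .$$
Lemma 2 then yields $\mathbb Ef(\bar x_n)\le C(1+q_n)/t_n\to0$.

For adaptive damping, $\lambda_k$ depends on the present and future noise, and this argument fails. Instead we remove the noise from the velocity block by block, and then argue along each sample path. Let $B_0=0$, $Y_0=0$ and
$$B_j=\sum_{i\in I_j}\alpha_i\xi_i,\qquad Y_j=\max_{k\in I_j}\Big\|\sum_{i\in I_j,\,i\le k}\alpha_i\xi_i\Big\|.$$
Set $w_0=u_0=0$, and for $k\in I_j$ define
$$w_k=\sum_{i\in I_j,\,i\le k}\alpha_i\xi_i+\frac{B_{j-1}}{\tau_j}\sum_{i\in I_j,\,i>k}\alpha_i,\qquad u_k=v_k-w_k,\qquad \omega_k=Y_{j-1}+Y_j.$$
Finally, put
$$R_k=\bar H_{k-1}+\|v_k\|^2+\omega_k^2,\qquad Q_n=1+\sum_{k\le n}\alpha_kR_k,\qquad W_n=\sum_{k\le n}\alpha_k\omega_k.$$

**Lemma 3.** *Let $K$ be a nonempty closed convex set of minimizers, with projection $\Pi_K$. Put $r_k=x_k-\Pi_Kx_k$, $\rho_k=\|r_k\|$ and*
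$$\Phi_k=\tfrac12\rho_k^2+\psi(\langle r_k,u_k\rangle),\qquad \psi(p)=\max\{p/\mu_-,\ p/(2\mu_+)\}.$$
*Then, on every sample path,*
$$\|u_k\|^2\le(1-\mu_-\alpha_k)\|u_{k-1}\|^2+C\alpha_kR_k, \tag{2.4}$$
$$\Phi_k\le\Phi_{k-1}-c\alpha_kf(x_{k-1})+C\alpha_k(R_k+\rho_{k-1}\omega_k). \tag{2.5}$$
*If $0\in K$, then for a constant $C_0$,*
$$\max_{k\le n}\rho_k^2+F_n\le C_0\Big(Q_n+\sum_{k\le n}\alpha_k\rho_{k-1}\omega_k\Big). \tag{2.6}$$

*Proof.* For $k\in I_j$ we have $w_k-w_{k-1}=\alpha_k\xi_k-\alpha_kB_{j-1}/\tau_j$ and $\|w_{k-1}\|,\|w_k\|\le\omega_k$. Therefore
$$u_k=(1-\mu_k\alpha_k)u_{k-1}-\alpha_k\nabla f(y_{k-1})+O(\alpha_k\omega_k). \tag{2.7}$$
So $u_k$ is a convex combination of $u_{k-1}$ and a vector of squared norm $O(R_k)$, with weight $\mu_k\alpha_k$ on the latter. This proves (2.4).

Let $p_k=\langle r_k,u_k\rangle$ and $R_k'=R_k+\rho_{k-1}\omega_k$. The map $x\mapsto x-\Pi_Kx$ is nonexpansive, so $\|r_k-r_{k-1}\|\le\alpha_k\|v_k\|$. It is also the gradient of the convex function $\frac12\operatorname{dist}(x,K)^2$. With (2.7) and (2.3), we obtain
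$$\begin{aligned}
\tfrac12\rho_k^2&\le\tfrac12\rho_{k-1}^2+\alpha_k\langle r_k,v_k\rangle\le\tfrac12\rho_{k-1}^2+\alpha_kp_k+C\alpha_kR_k',\\
p_k&\le\langle r_{k-1},u_k\rangle+\alpha_k\|v_k\|\|u_k\|\le(1-\mu_k\alpha_k)p_{k-1}-\alpha_kf(x_{k-1})+C\alpha_kR_k'.
\end{aligned}$$
The function $\Psi(p)=\alpha_kp+\psi(p)$ has slopes in $[1/(2\mu_+),1+1/\mu_-]$. It also satisfies
$$\Psi\big((1-\mu_k\alpha_k)p\big)\le\psi(p)\qquad\text{for all }p\in\mathbb R.$$
For $p\ge0$ this follows from $(1-\mu_-\alpha_k)(1+\mu_-\alpha_k)\le1$. For $p<0$ it follows from $(1-\mu_+\alpha_k)(1+2\mu_+\alpha_k)\ge1$. Hence
$$\Psi(p_k)\le\psi(p_{k-1})-\frac{\alpha_k}{2\mu_+}f(x_{k-1})+C\alpha_kR_k',$$
which gives (2.5).

Finally, $\Phi_k\ge\frac14\rho_k^2-C\|u_k\|^2$, and (2.4) gives $\|u_k\|^2\le CQ_n$ for $k\le n$. If $0\in K$, then $\Phi_0\le\frac12\|x_0\|^2$, and summing (2.5) proves (2.6). ∎

### 2.2 Convergence rate and convergence of the iterates

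**Theorem 1.** *For every adaptive damping the following hold.*

*(a) We have*
$$\mathbb Ef(\bar x_n)-f^*\le C\,\frac{1+s_n^2}{t_n}.$$
*If $\{\alpha_k\}$ is nonincreasing, the same bound holds for $\mathbb Ef(x_n)-f^*$.*

*(b) If $\sup s_n<\infty$, then $x_n$ converges almost surely to a minimizer.*

*Proof.* (a) Let $D_n=\max_{k\le n}\|x_k\|$. Take $K=\{0\}$ in (2.6). The last sum there is at most $D_nW_n$, so
$$D_n^2+F_n\le C(Q_n+W_n^2). \tag{2.8}$$
Suppose first that $n=\max I_J$. Put $\Delta_j=\sum_{k\in I_j}\alpha_k\mathbb E\|g_{k-1}\|^2$. Lemma 2 gives $\sum_{j\le J}\Delta_j\le C(1+q_n)$. Since $\alpha_k\le e_j$ on $I_j$, Doob's inequality gives $\mathbb EY_j^2\le C(e_j^2+e_j\Delta_j)$. Also $W_n\le4\sum_{j\le J}Y_j$. Lemma 2 and the Minkowski and Cauchy–Schwarz inequalities now yield
$$\mathbb EQ_n\le C(1+q_n),\qquad \|W_n\|_{L^2}\le C\big(s_n+\sqrt{s_n(1+q_n)}\big)\le C(1+s_n). \tag{2.9}$$
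Consequently,
$$\mathbb ED_n^2+\mathbb EF_n\le C(1+s_n^2). \tag{2.10}$$
The left side is nondecreasing in $n$ and $s_n$ is constant on blocks, so (2.10) holds for all $n$. This proves the bound for $\bar x_n$.

For the last iterate, (2.2) gives
$$\mathbb EH_n\le\mathbb EH_{k-1}+C\sum_{i=k}^n\alpha_i^2\qquad(1\le k\le n). \tag{2.11}$$
Multiplying by $\alpha_k$ and summing, we get
$$t_n\mathbb EH_n\le2\mathbb EF_n+C(1+q_n)+C\sum_{i\le n}t_i\alpha_i^2 .$$
By (2.10) and Lemma 1, the right side is at most $C(1+s_n^2)$.

(b) By (2.9), $Q_\infty$ and $W_\infty$ are finite almost surely. Fix such a path. By (2.8), $\{x_k\}$ is bounded and $F_\infty<\infty$. Since $t_n\to\infty$, some subsequence of $\{x_k\}$ converges to a minimizer $z$.

We finish with Opial's argument [8], which Alvarez [1] used for the heavy ball equation. By (2.4), $u_k\to0$. For $K=\{z\}$, the sequence $\Phi_k$ is bounded below, and its positive increments are summable by (2.5). Thus $\Phi_k$ converges, and so does $\|x_k-z\|$. The latter limit must be zero. ∎

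### 2.3 Convergence in the borderline case

For $\alpha_k=\alpha_1/\sqrt k$, the bound in Theorem 1 does not tend to zero. Each fixed problem nevertheless converges. This is the only place where we use that the dimension is finite.

**Theorem 2.** *If $\limsup s_n^2/t_n<\infty$, then $\mathbb Ef(\bar x_n)\to f^*$ for every adaptive damping. If in addition $\{\alpha_k\}$ is nonincreasing, then $\mathbb Ef(x_n)\to f^*$.*

*Proof.* By Theorem 1 we may assume $s_n\to\infty$. We show that $\mathbb EF_n=o(s_n^2)$. As before, it suffices to consider $n=\max I_J$.

Let $K$ be the set of all minimizers, and fix $\varepsilon>0$. We claim that there is $A>0$ with
$$\operatorname{dist}(x,K)\le\varepsilon\|x\|+A(1+f(x))\qquad\text{for all }x. \tag{2.12}$$
Otherwise there are points $z_i$ with $\|z_i\|\ge\operatorname{dist}(z_i,K)>\varepsilon\|z_i\|+i(1+f(z_i))$. Then $\|z_i\|\to\infty$ and $f(z_i)/\|z_i\|\to0$. Pass to a subsequence with $z_i/\|z_i\|\to z$. For each $r>0$, convexity gives $f(rz)\le\lim rf(z_i)/\|z_i\|=0$. The ray through $z$ therefore lies in $K$, and $\operatorname{dist}(z_i,K)=o(\|z_i\|)$. This is a contradiction.

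Put $\eta=1/(2C_0A)$ and $W_n'=\sum_{k\le n}\alpha_k(\omega_k-\eta)_+$. Write $\omega_k=\min\{\omega_k,\eta\}+(\omega_k-\eta)_+$. We use (2.12) with the first part and $\rho_{k-1}\le D_n$ with the second, and find
$$\sum_{k\le n}\alpha_k\rho_{k-1}\omega_k\le(\varepsilon D_n+A)W_n+A\eta F_n+D_nW_n'.$$
Then (2.6) implies
$$F_n\le2C_0\big(Q_n+\varepsilon D_nW_n+AW_n+D_nW_n'\big). \tag{2.13}$$

To estimate $W_n'$, split $\xi_k$ into $\xi_k'=\xi_k\mathbf 1\{\|g_{k-1}\|\le1\}$ and $\xi_k''=\xi_k-\xi_k'$. Define $Y_j'$ and $Y_j''$ from these as $Y_j$ was defined from $\xi_k$. With $Z_j=(Y_j'-\eta/2)_+$, we have
$$W_n'\le4\sum_{j\le J}(Z_j+Y_j'').$$
Doob's inequality gives $\mathbb E(Y_j'')^2\le Ce_j\Delta_j$. By (2.1),
$$\Big\|\sum_{j\le J}Y_j''\Big\|_{L^2}\le C\sqrt{s_n(1+q_n)}=o(s_n).$$
Given the history before block $j$, the conditional second moment of $Y_j'$ is at most $Ce_j^2$. Moreover $Z_j\le\min\{Y_j',(Y_j')^2/\eta\}$. So the conditional means of the $Z_j$ sum to at most $Cq_n/\eta$, and the remaining martingale has variance at most $Cq_n$. Hence $\|W_n'\|_{L^2}=o(s_n)$.

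Taking expectations in (2.13) and using (2.9) and (2.10) gives $\limsup\mathbb EF_n/s_n^2\le C\varepsilon$. As $\varepsilon$ is arbitrary, $\mathbb EF_n=o(s_n^2)$, and so $\mathbb EF_n=o(t_n)$. This proves the first assertion.

For nonincreasing learning rates, $A'=\sup\alpha_kt_k$ is finite by Lemma 1. Fix $\varepsilon\in(0,1/2)$. Average (2.11), with weights $\alpha_k$, over those $k\le n$ for which $t_k>(1-\varepsilon)t_n$. Their total weight lies in $[\varepsilon t_n,\varepsilon t_n+1]$, so
$$\mathbb EH_n\le\frac{C(1+q_n+\mathbb EF_n)}{\varepsilon t_n}+CA'\Big(\varepsilon+\frac1{t_n}\Big).$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 3 Divergence of mSGD and NaSGD under the restart test

In this section $d=2$, we write $x=(x^{(1)},x^{(2)})$, and the damping is given by (1.6). For a convex $1$-smooth $f$, we sample uniformly and independently from
$$f_1(x)=f_2(x)=f(x)-x^{(1)},\qquad f_3(x)=f(x)+2x^{(1)}. \tag{3.1}$$
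These functions are convex and $1$-smooth, and their average is $f$. The noise is $\xi_k=(\chi_k,0)$, where the $\chi_k$ are independent and equal $1$ with probability $2/3$ and $-2$ with probability $1/3$. Thus (1.2) holds with $M=2$ and $V=0$. Unless stated otherwise, constants now depend only on $\mu_\pm$.

### 3.1 The drift

**Lemma 4.** *Suppose that $x_0=0$ and $0\le\partial_1f\le\partial_2f\le1$ everywhere. Put*
$$\gamma_i=\partial_2f(y_{i-1}),\qquad \Gamma_{k,n}=\sum_{k<i\le n}\alpha_i\gamma_i .$$
*There is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that, with $\Xi_n=Z(1+s_n)^{2/3}+q_n$, for all $0\le k\le n$,*
$$x_n^{(1)}\ge cs_n-C\Gamma_{0,n}-C\Xi_n, \tag{3.2}$$
$$x_n^{(1)}-x_k^{(1)}\ge-C\Gamma_{k,n}-C\Xi_n, \tag{3.3}$$
$$c\Gamma_{k,n}-C\le x_k^{(2)}-x_n^{(2)}\le C\Gamma_{k,n}+C. \tag{3.4}$$

*Proof.* Since $\|G_k\|\le4$, induction gives $\|v_k\|\le4/\mu_-$. Hence $\|v_k-v_{k-1}\|\le C\alpha_k$ and $|\gamma_{k+1}-\gamma_k|\le C(\alpha_k+\alpha_{k+1})$.

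*The second coordinate.* The numbers $b_i=-v_i^{(2)}$ satisfy $b_i=(1-\mu_i\alpha_i)b_{i-1}+\alpha_i\gamma_i\ge0$. Therefore
$$\sum_{k<i\le n}\mu_i\alpha_ib_{i-1}=\Gamma_{k,n}+O(1),\qquad \tfrac12b_{i-1}\le b_i\le b_{i-1}+\gamma_i .$$
As $x_k^{(2)}-x_n^{(2)}=\sum_{k<i\le n}\alpha_ib_i$, this proves (3.4).

*The effect of the test.* Write $\nu_k=v_k^{(1)}$, $\mu_\pm=m\pm\delta$ and $\sigma_k=\operatorname{sgn}\chi_k$, so that $\mathbb E\sigma_k=1/3$. Rule (1.6) tests the sign of $\langle\nabla f(y_{k-1}),v_k\rangle-\chi_k\nu_k$. If $|\nu_k|>|\langle\nabla f(y_{k-1}),v_k\rangle|$, this is the sign of $-\chi_k\nu_k$. Otherwise $|\nu_k|\le C\gamma_k$. In both cases,
$$\mu_{k+1}\nu_k=m\nu_k-\delta\sigma_k|\nu_k|+O(\gamma_k).$$
Also $\sigma_k|\nu_k|=\frac13|\nu_k|+(\sigma_k-\frac13)|\nu_{k-1}|+O(\alpha_k)$. Insert these two relations, at index $k-1$, into
$$\nu_k-\nu_{k-1}=-\alpha_k\mu_k\nu_{k-1}+\alpha_k\chi_k+O(\alpha_k\gamma_k). \tag{3.5}$$
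Since $x_k^{(1)}-x_{k-1}^{(1)}=\alpha_k\nu_{k-1}+O(\alpha_k^2)$, the quantity $X_k=mx_k^{(1)}+\nu_k$ satisfies
$$X_k-X_{k-1}=\frac\delta3\alpha_k|\nu_{k-1}|+\alpha_k\chi_k+\delta\alpha_k\big(\sigma_{k-1}-\tfrac13\big)|\nu_{k-2}|+O(\alpha_k\gamma_k+\alpha_k^2+\alpha_{k-1}^2). \tag{3.6}$$
For $k=1$ we use the convention $\nu_{-1}=\alpha_0=\sigma_0=0$. The second and third terms on the right are martingale differences of size $O(\alpha_k)$, for the filtrations $(\mathcal F_k)$ and $(\mathcal F_{k-1})$ respectively.

*A lower bound on the speed.* Let $A_j=\sum_{k\in I_j}\alpha_k(|\nu_{k-1}|+\gamma_k)$. For $j\ge2$, $k\in I_{j-1}$ and $l\in I_{j+1}$, summing (3.5) gives
$$\sum_{k\le i<l}\alpha_i\chi_i=\nu_{l-1}-\nu_{k-1}+O(A_{j-1}+A_j+A_{j+1}).$$
Average over $k$ and $l$ with weights $\alpha_k\alpha_l/(\tau_{j-1}\tau_{j+1})$. This yields
$$|U_j|\le C(A_{j-1}+A_j+A_{j+1}),\qquad U_j=\sum_i\lambda_{ji}\alpha_i\chi_i,$$
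where the $\lambda_{ji}\in[0,1]$ are deterministic, equal $1$ on $I_j$, and vanish outside $I_{j-1}\cup I_j\cup I_{j+1}$.

Since $\mathbb E\chi_i^4\le3(\mathbb E\chi_i^2)^2$, independence gives $\mathbb EU_j^4\le3(\mathbb EU_j^2)^2$. By Hölder's inequality, $\mathbb E|U_j|\ge(\mathbb EU_j^2/3)^{1/2}\ge ce_j$. For $n\in I_J$ it follows that
$$\sum_{k\le n}\alpha_k|\nu_{k-1}|+\Gamma_{0,n}\ge c\sum_{j=2}^{J-2}|U_j|\ge cs_n-C-C\Big|\sum_{j=2}^{J-2}\big(|U_j|-\mathbb E|U_j|\big)\Big|. \tag{3.7}$$

*The fluctuations.* Split the last sum according to $j$ modulo $3$. Each part is a sum of independent centered variables, with total variance at most $Cq_n$. Together with the two martingales from (3.6), we have five martingales. Let $N_n$ be one plus the sum of the running maxima of their absolute values up to index $n$.

Doob's inequality and (2.1) give $\mathbb EN_n^2\le C(1+s_n)$. Define $Z=\sup_{n\ge0}N_n/(1+s_n)^{2/3}$. Grouping the indices by $2^i\le1+s_n<2^{i+1}$ and using that $N_n$ is nondecreasing, we get $\mathbb EZ^2\le C\sum_i2^{-i/3}\le C$.

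Summing (3.6) over $(k,n]$ and dropping its first term gives (3.3). Summing it over $(0,n]$ and using (3.7) gives (3.2). ∎

### 3.2 A lower bound at every horizon

Let $h$ be the convex $1$-smooth function
$$h(z)=\begin{cases}0,&z\le0,\\ z^2/2,&0\le z\le1,\\ z-1/2,&z\ge1.\end{cases}$$
Note that $h(z)\ge\max\{0,z-1\}$.

**Theorem 3.** *For every $\{\alpha_k\}$ and every $n\ge1$, there are a problem of the form (3.1) and an initial point with $\|x_0-x^*\|\le1$ such that, under (1.6),*
$$\mathbb Ef(x_n)-f^*\ge c\,\frac{1+s_n^2}{1+t_n}.$$
*If $\{\alpha_k\}$ is nonincreasing, the same bound holds for $\bar x_n$.*

*Proof.* Let $\ell(x)=x^{(1)}+x^{(2)}$, $f=\varepsilon\,h\circ\ell$ and $x_0=0$. Here $\varepsilon=\kappa s_n/(1+t_n)$, and $\kappa\le1/2$ is a constant. Lemma 4 applies, with $\gamma_i\le\varepsilon$. By (2.1),
$$\mathbb E\Xi_k\le C(1+s_k)^{2/3}+\sqrt{2\alpha_*}\,s_k .$$
For small $\alpha_*$, (3.2) and (3.4) therefore give
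$$\mathbb E\ell(x_k)\ge cs_k-C\kappa s_n-C\qquad(0\le k\le n).$$
If $\kappa$ is small, then $\mathbb E\ell(x_n)\ge cs_n-C$. For nonincreasing learning rates, Lemma 1 gives the same bound for $\mathbb E\ell(\bar x_n)$. Since $f\ge\varepsilon(\ell-1)$, the theorem follows whenever $s_n$ exceeds a sufficiently large constant.

In the remaining case, a lower bound $c/(1+t_n)$ suffices. Take $f(x)=\varepsilon h(x^{(2)})$, $x_0=(0,1)$ and $\varepsilon=\min\{1,\mu_-\}/(2+2t_n)$. Then $|v_k^{(2)}|\le\varepsilon/\mu_-$, so $x_k^{(2)}\ge1/2$ for all $k\le n$. Both $f(x_n)$ and $f(\bar x_n)$ are at least $\varepsilon/8$. ∎

**Corollary 1.** *Consider problems with $L=1$, $M=2$, $V=0$ and $\|x_0-x^*\|\le1$. Minimize the worst-case expected error of $x_n$, or of $\bar x_n$, over nonincreasing learning rates, which may depend on $n$. The result has order $n^{-1/3}$, both for rule (1.6) and for the worst adaptive damping. With prescribed damping, $\bar x_n$ attains $O(n^{-1/2})$.*

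*Proof.* Hölder's inequality and Lemma 1 give $t_n\le n^{1/3}S_n^{2/3}\le(2ns_n^2)^{1/3}$. Thus $1+t_n\le Cn^{1/3}(1+s_n^2)$, and Theorem 3 gives the lower bound. For the upper bound, apply Theorem 1 with $\alpha_k=\alpha_*\max\{k,n\}^{-2/3}$. For prescribed damping, apply Remark 1 with $\alpha_k=\alpha_*\max\{k,n\}^{-1/2}$. ∎

### 3.3 Divergence on a fixed problem

The function in Theorem 3 depends on $n$. To obtain divergence, we combine infinitely many such functions with decreasing slopes and slowly turning directions. Set
$$\theta_j=\frac j{j+1},\qquad \ell_j(x)=\theta_jx^{(1)}+x^{(2)}\quad(j\ge0),\qquad f(x)=\sum_{j\ge1}\varepsilon_j\,h(\ell_j(x)), \tag{3.8}$$
where $0<\varepsilon_1\le1/4$ and $0<\varepsilon_{j+1}\le\varepsilon_j/2$. This $f$ is convex and $1$-smooth, has minimum $f(0)=0$, and satisfies the gradient condition of Lemma 4. We always start at $x_0=0$.

The terms with small index are too steep for the drift to climb. The next lemma shows that the iterates slide along them and climb a later, flatter term.

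**Lemma 5.** *There are constants $c_1,C_1>0$, independent of $\{\varepsilon_j\}$, such that for all $j\ge1$ and $n\ge0$,*
$$\ell_j(x_n)\ge c_1j^{-2}s_n-C_1(\varepsilon_jt_n+\Xi_n),\qquad x_n^{(1)}\ge c_1s_n-C_1\Xi_n. \tag{3.9}$$

*Proof.* Fix a sample path and put $\Lambda=\varepsilon_jt_n+\Xi_n\ge1$. Let $k$ be the last index in $\{1,\dots,n\}$ such that $\ell_i(y_{k-1})>0$ for some $1\le i<j$, and fix such an $i$. If there is no such index, set $k=i=0$.

In both cases $\ell_i(x_k)\ge-C$. For $k<l\le n$, only the terms of index at least $j$ contribute to $\gamma_l$, so $\Gamma_{k,n}\le2\varepsilon_jt_n$. Inequalities (3.3) and (3.4) hold for all indices simultaneously, and they give
$$\ell_i(x_n)\ge-C\Lambda .$$
In other words, $-x_n^{(2)}\le\theta_ix_n^{(1)}+C\Lambda$. The left inequality in (3.4), applied on $(0,n]$, then gives $\Gamma_{0,n}\le C'\theta_ix_n^{(1)}+C\Lambda$ for a constant $C'>0$. Substituting into (3.2), we find
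$$(1+C''\theta_i)\,x_n^{(1)}\ge cs_n-C\Lambda$$
for a constant $C''>0$. Hence $x_n^{(1)}\ge cs_n-C\Lambda$. Letting $j\to\infty$ in this bound proves the second inequality in (3.9). The first follows from
$$\ell_j(x_n)=\ell_i(x_n)+(\theta_j-\theta_i)x_n^{(1)},\qquad \frac1{2j^2}\le\theta_j-\theta_i\le1 .$$
∎

We can now show that the conditions on $s_n$ in Theorems 1(b) and 2 are necessary.

**Theorem 4.** *Use the sampling (3.1), rule (1.6) and $x_0=0$.*

*(a) If $s_n\to\infty$, then $\|x_n\|\to\infty$ almost surely for every $f$ of the form (3.8).*

*(b) If $\limsup s_n^2/t_n=\infty$, there are an $f$ of the form (3.8) and a deterministic subsequence along which $f(x_n)$ and $f(\bar x_n)$ tend to infinity, almost surely and in expectation.*

*Proof.* (a) By (2.1), $\Xi_n=o(s_n)$ almost surely. Apply the second inequality in (3.9).

(b) Let $\kappa=c_1/(24C_1)$ and $\varepsilon_0=1/2$. By the hypothesis and (2.1), we can choose $n_1<n_2<\cdots$ with $t_{n_j}\ge1$ and
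$$\frac{s_{n_j}^2}{t_{n_j}}\ge j^5,\qquad \varepsilon_j:=\frac{\kappa s_{n_j}}{j^2t_{n_j}}\le\frac{\varepsilon_{j-1}}2,\qquad j(1+s_k)^{2/3}+q_k\le\frac{s_k}{j^3}\quad\text{for all }k\ge n_j.$$
These choices depend only on the learning rates and $\mu_\pm$, and they define $f$. Let $n_j'$ be the first index with $t_{n_j'}\ge2t_{n_j}$. Then $t_{n_j'}\le3t_{n_j}$.

Let $j\ge\max\{Z,24C_1/c_1\}$ and put $T_j=c_1j^{-2}s_{n_j}$. For every $k$ we have $\Xi_k\le j^{-3}\max\{s_k,s_{n_j}\}$. Thus (3.9) gives
$$\ell_j(x_k)\ge\tfrac56T_j\quad(n_j\le k\le n_j'),\qquad \ell_j(x_k)\ge-\tfrac1{12}T_j\quad(k<n_j).$$
The iterates with $k\ge n_j$ carry at least half of the weight in $\bar x_{n_j'}$. So $\ell_j\ge T_j/3$ at both $x_{n_j'}$ and $\bar x_{n_j'}$. At these two points,
$$f\ge\varepsilon_j(T_j/3-1)\ge\kappa c_1j/3-1 .$$
This proves almost sure divergence. Fatou's lemma gives divergence in expectation. ∎

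For power learning rates, a single function matches the upper bound of Theorem 1 up to logarithmic factors.

**Theorem 5.** *Let*
$$f(x)=\sum_{j\ge1}2^{-j-1}\,h\Big(\frac j{j+1}x^{(1)}+x^{(2)}\Big),$$
*with the sampling (3.1), rule (1.6) and $x_0=0$. Let $\alpha_k=\alpha_1k^{-a}$ with $0<\alpha_1\le\alpha_*$ and $0<a<2/3$. Then almost surely, for all large $n$,*
$$\min\{f(x_n),f(\bar x_n)\}-f^*\ge c\,\frac{n^{1-2a}}{\log^4n},$$
*where $c>0$ depends only on $a,\alpha_1,\mu_\pm$. In particular, both values tend to infinity if $a<1/2$.*

*Proof.* Here $t_n$ has order $n^{1-a}$ and, by Lemma 1, $s_n$ has order $n^{1-3a/2}$. Hence $\Xi_n=o(s_n/\log^2n)$ almost surely. For a constant $\kappa>0$ and large $n$, choose $j$ with
$$\varepsilon_j\le\frac{\kappa s_n}{t_n\log^2n}<2\varepsilon_j,\qquad \varepsilon_j=2^{-j-1}.$$
Then $j=(a/2+o(1))\log_2n$, so $j\le\log n$ for large $n$. By (3.9), uniformly in $k\le n$,
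$$\ell_j(x_k)\ge\frac{c_1s_k-C_1\kappa s_n-o(s_n)}{\log^2n}.$$
Take $k=n$, or average over $k$ using Lemma 1. If $\kappa$ is small, then both $\ell_j(x_n)$ and $\ell_j(\bar x_n)$ are eventually at least $cs_n/\log^2n$. The claim follows from $f\ge\varepsilon_j(\ell_j-1)$. ∎

**Remark 2.** For $\alpha_k=\alpha_1k^{-a}$ and adaptive damping, the results read as follows.

| Exponent | Order of the worst-case error | $\mathbb Ef(x_n)\to f^*$ guaranteed | Convergence of $x_n$ guaranteed |
|---|---|---|---|
| $0<a<1/2$ | $n^{1-2a}$ | no | no |
| $a=1/2$ | $1$ | yes | no |
| $1/2<a<2/3$ | $n^{1-2a}$ | yes | no |
| $a=2/3$ | $n^{-1/3}\log^2n$ | yes | no |
| $2/3<a<1$ | $n^{a-1}$ | yes | yes |

The condition $\alpha_nq_n\to0$ of [16] allows $1/3<a<1/2$, so it does not extend to adaptive damping. Likewise, $\sum\alpha_k^2<\infty$ does not keep the iterates bounded. The thresholds are the same however close $\mu_+$ is to $\mu_-$.

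**Remark 3.** The functions (3.8) have an unbounded set of minimizers, and the terms in (3.1) are not all bounded below. Both features are allowed in [16]. These functions violate (1.5), so the examples do not contradict the theorems of [16]. They show that (1.5) cannot simply be removed by any argument that uses the damping only through (1.3).

## 4 Conclusion

For mSGD and NaSGD on smooth convex problems, allowing a bounded damping to depend on the past replaces the noise term $\sum_je_j^2$ in the bound for the time average by $(\sum_je_j)^2$. For nonincreasing learning rates the gradient restart test attains this loss, and the optimal rate becomes $n^{-1/3}$. We also found the exact learning rate conditions for convergence of the function values and of the iterates. Our convergence results for $\mathbb Ef(x_n)$ assume nonincreasing learning rates. The corresponding criterion for arbitrary learning rates, and the case of adaptive damping that tends to zero, are not settled here.
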